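# On the structure and statistical complexity of quantum circuits with bounded magic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(p,q)$ group norm of the Pauli representation matrix is a measure of magic that was introduced to bound the statistical complexity of quantum circuits. In this work, we characterize the unitaries on which it is bounded. Every unitary factors as $U=CV$, where $C$ is a Clifford unitary and the $\ell_p$ norm of the Pauli coefficients of $V$ is polynomially equivalent to the $(p,p)$ group norm of $U$. One factorization serves for all $0<p<2$ and for the two endpoints, which are sparsity and Shannon entropy. The exponents are absolute constants. For pure states, the same argument shows that the stabilizer norm, the robustness of magic and, in odd prime dimension, the $\ell_1$ norm of the Wigner function are polynomially equivalent. We then study the $n$-qubit unitaries of group norm at most $\mu$ in two settings: (i) for average inputs, their metric entropy is of order $n^2+\mu^{2p/(2-p)}$ up to powers of $\log\mu$, so width and magic contribute additively; (ii) for arbitrary inputs and bounded observables, their Rademacher complexity is polynomially bounded if and only if $p\le1$. For $p<1$, they can also be learned in operator norm in polynomial time without inverse queries.

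## I. INTRODUCTION

A learning model generalizes when its hypothesis space is small compared with the amount of training data. For neural networks, the metric entropy and the Rademacher complexity of this space can be bounded by norms of the weight matrices, with little reference to the number of parameters [1, 2]. For quantum circuits, the standard bounds count gates [3, 4]. However, Clifford circuits on $n$ qubits implement only $2^{O(n^2)}$ channels, whatever their length. This suggests counting magic, the non-Clifford resource of a circuit.

Bu, Koh, Li, Luo and Zhang [5, 6] developed this approach. They introduced the $(p,q)$ group norm of the Pauli representation matrix and showed that, for $p<2$, a unitary has norm one exactly when it is Clifford. They bounded the Rademacher complexity by this norm, and asked what happens in other operator bases, such as the phase space point operators. Their bounds are exponential in the width unless $(p,q)$ is near $(1,\infty)$. At $(1,\infty)$ they contain the Pauli $\ell_1$ norm of the observable, which can also be exponential. Closely related measures of magic have since been studied, including the stabilizer Rényi entropies [7] and their operator versions [8–10]. These measures are given by explicit formulas, but the formulas leave a basic question unanswered: which circuits have a given amount of magic, and how many are there?

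The closest earlier answers concern correlation. The polynomial Freiman–Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao [11, 12] implies that a state of small stabilizer entropy has a large overlap with a stabilizer state [13–15]. There is a corresponding statement for Clifford unitaries [16, 17]. Tarabunga, Frau, Haug, Tirrito and Piroli [18] deduced that such a state has small Rényi entropies of order $\alpha\ge2$ in some stabilizer basis. Entropic sumset inequalities were connected with magic in [19]. A large overlap, however, constrains only part of a circuit. A unitary can have constant overlap with the identity and be generic on half of the Hilbert space.

In this paper, we describe the whole circuit. We prove that a unitary has small group norm if and only if it is a Clifford unitary times an operator with a concentrated Pauli expansion. In terms of entropies, this is a two-sided estimate for every order $0\le\alpha\le1$. It implies that the Pauli basis and the phase space basis give equivalent measures of magic for unitaries. We then use it to determine the metric entropy of these circuits up to logarithmic factors, and to decide which group norms control the Rademacher complexity. None of the bounds depends on the depth.

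## II. MAIN RESULTS

Let $P_x$, $x\in\mathbb F_2^{2n}$, be the Hermitian Pauli operators, and let $\tau$ be the normalized trace. For an operator $A$, write
$$\hat A(x)=\tau(P_x^\dagger A),\qquad \|A\|_p=\Big(\sum_x|\hat A(x)|^p\Big)^{1/p}.$$
Thus $\|A\|_2$ is the normalized Frobenius norm, and $\|A\|_{\rm op}\le\|A\|_1$. The representation matrix of a unitary $U$ and its group norm [5] are
$$M^U_{zx}=\tau(P_z^\dagger UP_xU^\dagger),\qquad \|M^U\|_{p,q}=\big(\mathbb E_z\|U^\dagger P_zU\|_p^q\big)^{1/q},$$
where $z$ is uniform. The group norm is nondecreasing in $q$ and invariant under multiplication of $U$ by Clifford unitaries. We write $p^*$ for the Hölder conjugate of $p$.

Let $S_\alpha$ denote the Rényi entropy in bits, and let $S=S_1$. For a unitary $V$, let $S_\alpha(V)$ be the entropy of the distribution $|\hat V(x)|^2$. Let $\mathcal M_\alpha(U)$ be the entropy of the distribution $4^{-n}|M^U_{zx}|^2$, minus $2n$. For $0<p<2$,
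$$\mathcal M_{p/2}(U)=\tfrac{2p}{2-p}\log\|M^U\|_{p,p},\qquad S_{p/2}(V)=\tfrac{2p}{2-p}\log\|V\|_p.\tag{1}$$

### A. Structure of quantum circuits with bounded group norm

#### 1. Unitary circuits

**Theorem 1.** *For every $n$-qubit unitary $U$ there is a Clifford unitary $C$ such that $V=C^\dagger U$ satisfies*
$$\tfrac12\mathcal M_\alpha(U)\le S_\alpha(V)\le74\,\mathcal M_\alpha(U)\qquad\text{for all }0\le\alpha\le1.\tag{2}$$
*For $\alpha\ge1/2$, the constant $74$ can be replaced by $25$. Moreover:*

*(1) For $0<p<2$, we have $\|M^U\|_{p,p}^{1/2}\le\|V\|_p\le\|M^U\|_{p,p}^{74}$.*

*(2) For $0<p\le1$ and $0<q\le\infty$, we have $\|M^U\|_{p,q}^{1/2}\le\|V\|_p\le\|M^U\|_{p,q}^{148}$.*

The lower bounds hold for every Clifford $C$, so this is a characterization. For example, $\|M^U\|_{1,\infty}\le\mu$ implies an exact expansion
$$U=C\sum_xv_xP_x,\qquad \sum_x|v_x|\le\mu^{25}.$$
At $\alpha=0$, if the rows of $M^U$ have $s$ nonzero entries on average, then $V$ has at most $s^{74}$ Pauli terms.

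The main step is an uncertainty relation for two copies of a pure state. It shows that the entropic doubling of the Pauli distribution is at most the magic, so the entropic PFR theorem applies directly. The proof is given in Appendices A and B.

#### 2. Pure states and the phase space basis

For a pure state $\psi$, the stabilizer entropy $\mathcal M_\alpha(\psi)$ is the entropy of $2^{-n}\langle\psi|P_x|\psi\rangle^2$, minus $n$ [7]. The stabilizer norm is $D(\psi)=2^{-n}\sum_x|\langle\psi|P_x|\psi\rangle|$. Let $\mathcal A_\alpha(\psi)$ be the least Rényi entropy of a measurement of $\psi$ in a stabilizer basis [18]. The robustness of magic $\mathcal R(\psi)$ is the least $\sum_j|c_j|$ over real expansions $|\psi\rangle\langle\psi|=\sum_jc_j\sigma_j$ in pure stabilizer states [20].

**Theorem 2.** *Every pure $n$-qubit state satisfies the following bounds.*

*(1) For $0\le\alpha\le1$, we have $\frac12\mathcal M_\alpha(\psi)\le\mathcal A_\alpha(\psi)\le38\,\mathcal M_\alpha(\psi)$. For $\alpha=1$, the constant $38$ can be replaced by $12$.*

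*(2) $D(\psi)\le\mathcal R(\psi)\le D(\psi)^{37}$.*

The inequality $D\le\mathcal R$ is from [20], and the new content lies in the upper bounds. The entropy $\mathcal M_1$ is not a magic monotone [21], whereas $\mathcal A_1$ is a strong monotone [18]. Theorem 2 shows that they nevertheless agree up to an absolute factor.

These definitions extend to qudits of odd prime dimension $d$. Let $A_0|w\rangle=|{-w}\rangle$, and let $A_x=P_xA_0P_x^\dagger$ be the phase space point operators. Put
$$W^U_{zx}=\tau(A_zUA_xU^\dagger),\qquad W_\psi(x)=d^{-n}\langle\psi|A_x|\psi\rangle.$$
The group norm of $W^U$ is defined from its rows in the same way. The mana of $\psi$ is $\log\sum_x|W_\psi(x)|$ [22].

**Theorem 3.** *For every odd prime $d$ there is a constant $c_d$ such that the following hold for all $n$.*

*(1) For every unitary $U$ and $0<p<2$, the quantities $\log\|W^U\|_{p,p}$, $\log\|M^U\|_{p,p}$ and $\min_C\log\|C^\dagger U\|_p$, with $C$ Clifford, are within a factor $c_d$ of each other.*

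*(2) For every pure state $\psi$, the mana, $\log D(\psi)$ and $\log\mathcal R(\psi)$ are within a factor $c_d$ of each other.*

Part (1) answers the phase space question of [5] for unitaries. Part (2) is a quantitative form of the discrete Hudson theorem [23], which is the case of zero mana. The proofs of Theorems 2 and 3 are in Appendices A and B, respectively.

### B. Statistical complexity of quantum circuits with bounded group norm

For $\mu\ge1$, let $\mathcal U_{p,q}(\mu)$ be the set of $n$-qubit unitaries with $\|M^U\|_{p,q}\le\mu$. For $p<2$, define the *effective sparsity*
$$s=\mu^{2p/(2-p)}.$$
A unit vector with $s$ entries of equal modulus has $\ell_p$ norm $\mu$. We state the upper bounds for $q\ge p$. When $p\le1$, they extend to all $q>0$ with $\mu$ replaced by $\mu^2$, by Eq. (B3).

#### 1. Metric entropy

Let $\mathcal N(\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal U_{p,q}(\mu)$, with centers in the class, for the distance $\min_\vartheta\|U-e^{i\vartheta}U'\|_2$. This distance controls the mean square prediction error when the average input is maximally mixed.

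**Theorem 4.** *Let $0<p<2$, $q\ge p$ and $0<\varepsilon\le1/4$. Then*
$$\log\mathcal N(\varepsilon)\le O(n^2)+s\Big(\frac{\log4s}{\varepsilon}\Big)^{O_p(1)}.$$
*If $s\le2^n$, then also $\log\mathcal N(\varepsilon)=\Omega(n^2+s)$.*

The exponent of $s$ is exact, despite the polynomial loss in Theorem 1. In addition, no factor of $n$ multiplies $s$, although naming one Pauli operator takes $2n$ bits. The proof is in Appendix C.

#### 2. Rademacher complexity

For a class $\mathcal U$ of unitaries, define
$$R_m(\mathcal U)=\sup_{\psi_1,\dots,\psi_m,\,H}\ \mathbb E_{\epsilon}\sup_{U\in\mathcal U}\frac1m\Big|\sum_{i=1}^m\epsilon_i\langle\psi_i|U^\dagger HU|\psi_i\rangle\Big|.$$
Here the $\psi_i$ are input states, $H$ is an observable with $\|H\|_{\rm op}\le1$, and the $\epsilon_i$ are independent uniform signs.

**Theorem 5.** *(1) For $0<p\le1$ and $q\ge p$, we have*
$$R_m(\mathcal U_{p,q}(\mu))\le\frac{O(n)+\sqrt{ns}\,(\log4ms)^{O(1)}}{\sqrt m}.$$
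*If $s\le2^n$, then also $R_m(\mathcal U_{p,q}(\mu))=\Omega\big(\min\{1,(n+\sqrt s)/\sqrt m\}\big)$.*

*(2) For $p>1$ and any $q>0$, we have $R_m(\mathcal U_{p,q}(\mu))=1$ whenever $m\le\min\{2^{n-1},(\mu-1)2^{n/p^*}/4\}$.*

At $(1,\infty)$ we have $\sqrt s=\mu$, and the bound of [5] is of order $\|H\|_1\,\mu\sqrt{n/m}$. Part (1) removes the factor $\|H\|_1$, at the cost of logarithms and a necessary term $n/\sqrt m$. Part (2) shows that an exponential dependence on the width is unavoidable for $p>1$. The proof is in Appendix D.

#### 3. Efficient learning

A factorization can also be found efficiently, using the algorithmic PFR theorem of Arunachalam, Dutt, Grewal and Gupte [24].

**Theorem 6.** *Fix $0<p<2$ and $q\ge p$. Given $\mu$, $\varepsilon$ and forward queries to $U\in\mathcal U_{p,q}(\mu)$, a bounded-error quantum algorithm running in time $\mathrm{poly}(n,\mu,1/\varepsilon)$ outputs a Clifford $C$ and a combination $\tilde V$ of $\mathrm{poly}(\mu,1/\varepsilon)$ Pauli operators with $\min_\vartheta\|U-e^{i\vartheta}C\tilde V\|_2\le\varepsilon$. For $p<1$, the same holds in operator norm.*

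Grewal and Liang [25] learn unitaries that map Pauli generators to sparse operators. They use inverse queries, and ask whether these can be avoided. Theorem 6 avoids them when the sparsity holds on average over all Pauli operators. The Clifford factor distinguishes this class from the nearly sparse unitaries of [26]. The proof is in Appendix E.

**Remark 7.** Operator norm learning fails for $p\ge1$. The reflections $I-2|w\rangle\langle w|$ then have group norm at most $5$, and identifying $w$ takes $\Omega(2^{n/2})$ queries [26, 27]. Unitarity is also essential in Theorem 1: the channel that replaces its input by a fixed $n$-qubit state has $(1,\infty)$ norm one, whatever that state is.

## III. CONCLUSION

We showed that, up to absolute powers, the $(p,p)$ group norm of a unitary is the $\ell_p$ norm of its Pauli expansion after the best Clifford correction. This gives an additive law for the metric entropy and locates a threshold at $p=1$. For $p<1$, the circuits can be learned efficiently in operator norm. At $p=1$, they still generalize from polynomially many samples on arbitrary inputs. For $1<p<2$, only the average-case guarantees remain.

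We have not determined the optimal constants in Theorems 1–3. The two bounds in Theorem 5(1) agree up to logarithms for $s\le n$, but can differ by a further factor of up to $\sqrt n$ for larger $s$. It also remains open whether Theorem 1 has a proof that avoids the PFR theorem.

## Appendix A: Pairs of pure states

### 1. Additive structure of the Pauli distribution

In Appendices A and B, $d$ is any prime and logarithms are to base $d$. The Pauli operators on $N$ qudits are $P_{(a,b)}=X^aZ^b$, up to fixed phases, with $(a,b)\in G=\mathbb F_d^N\times\mathbb F_d^N$. Their commutators define the symplectic form $[x,y]$, and $K^\perp$ denotes the symplectic complement of a subspace $K$.

A subspace $L$ is Lagrangian if $L=L^\perp$. The joint eigenbasis of $\{P_x:x\in L\}$ is then a stabilizer basis, and $\psi_L$ denotes the outcome distribution of $\psi$ in that basis. Every symplectic map is induced by a Clifford unitary, so we may change symplectic coordinates freely.

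Fix unit vectors $\psi,\phi$ and put
$$g(x)=\langle\phi|P_x^\dagger|\psi\rangle,\qquad\pi(x)=d^{-N}|g(x)|^2,\qquad\delta_\alpha=S_\alpha(\pi)-N.$$
By Parseval's identity, $\pi$ is a probability distribution. Let $\xi$ be a random variable with law $\pi$. Since $|g|\le1$, we have $\delta_\alpha\ge\delta_1\ge0$ for $\alpha\le1$. Norms of functions are taken with counting measure, and $*$ denotes convolution.

The Ruzsa distance is $\Delta[\xi;\zeta]=S(\xi'-\zeta')-\frac12S(\xi)-\frac12S(\zeta)$, where $\xi',\zeta'$ are independent copies. We use the following result.

**Theorem 8** (Entropic PFR [11, Theorem 1.8], [12, Theorem 1.3]). *There are constants $\gamma_d$, with $\gamma_2=11$, such that for any random variables $\xi,\zeta$ in a finite vector space over $\mathbb F_d$, the uniform variable $u_K$ on some subspace $K$ satisfies*
$$\Delta[\xi;u_K]+\Delta[\zeta;u_K]\le\gamma_d\,\Delta[\xi;\zeta].$$

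The next lemma bounds the right-hand side. For $k=2$, the identity in its proof is a finite version of Sussman's identity for ambiguity functions [28].

**Lemma 9.** *Let $k\ge2$. For $y\in G$, let $g_y$ be the restriction of $g(x_1)\cdots g(x_k)$ to the set $x_1+\dots+x_k=y$. Then*
$$\|g_y\|_\infty\le d^{-N(k-1)}\|g_y\|_1,\tag{A1}$$
*and for $1/2\le\alpha\le1$,*
$$S_\alpha(\pi^{*k})\le N+k\delta_\alpha.\tag{A2}$$

*Proof.* Let $\Gamma$ be the cyclic shift of $k$ copies of the system. Right multiplication by $\Gamma$ is unitary for the Frobenius inner product. It fixes $(|\psi\rangle\langle\phi|)^{\otimes k}$, whose Pauli coefficients are $d^{-Nk}g(x_1)\cdots g(x_k)$. Its matrix element between $\bigotimes_jP_{x_j}$ and $\bigotimes_jP_{z_j}$ is
$$d^{-Nk}\,\mathrm{Tr}\Big[\Big(\bigotimes_jP_{z_j}^\dagger P_{x_j}\Big)\Gamma\Big]=d^{-Nk}\,\mathrm{Tr}\Big[\prod_jP_{z_j}^\dagger P_{x_j}\Big],$$
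with the product in cyclic order. This vanishes unless $\sum x_j=\sum z_j$, in which case it has modulus $c=d^{-N(k-1)}$.

Hence each $g_y$ is fixed by a unitary matrix with entries of modulus $c$. This proves (A1). For $1\le p=2\alpha<2$, Riesz–Thorin interpolation gives $\|g_y\|_{p^*}\le c^{2/p-1}\|g_y\|_p$. Together with $\|g_y\|_2^2\le\|g_y\|_p\|g_y\|_{p^*}$, this gives $\|g_y\|_2^p\le c^{1-\alpha}\|g_y\|_p^p$. Since $\pi^{*k}(y)=d^{-Nk}\|g_y\|_2^2$, summing over $y$ yields
$$\sum_y\pi^{*k}(y)^\alpha\le c^{1-\alpha}\Big(\sum_x\pi(x)^\alpha\Big)^k.$$
This is (A2) for $\alpha<1$. The case $\alpha=1$ follows by continuity. ∎

**Lemma 10.** *There is a Lagrangian subspace $L$ with $S(\xi\bmod L)\le(\gamma_d+1)\delta_1$.*

*Proof.* By (A2),
$$\Delta[\xi;-\xi]=S(\pi*\pi)-S(\pi)\le\delta_1.$$
For any subspace $K$, we have $\Delta[\pm\xi;u_K]=S(\xi\bmod K)+\frac12\dim K-\frac12S(\xi)$. Theorem 8 therefore gives a subspace $K$ with
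$$2S(\xi\bmod K)+\dim K-N\le(\gamma_d+1)\delta_1.\tag{A3}$$

As in [13, 14], the remaining step is to remove a noncommuting part. Write $K^\perp=K_0\oplus K_1$, where $K_0=K\cap K^\perp$ and $K_1$ is nondegenerate of dimension $2k$. We claim that $k\le S(\xi\bmod K)$.

Apply one Clifford unitary to both states so that $K_1$ labels the Pauli operators on the first $k$ qudits. The class $\xi\bmod K$ determines $[\xi,y]$ for all $y\in K_1$. It therefore determines the component $\xi_1$ of $\xi$ on those qudits. Let $\rho,\sigma$ be the reduced states of $\psi,\phi$ there. Summing over the Pauli operators on the other qudits gives
$$\Pr[\xi_1=x]=d^{-k}\,\mathrm{Tr}[\sigma P_x^\dagger\rho P_x]\le d^{-k},$$
which proves the claim.

Now $K^\perp$ contains an isotropic subspace $J$ of dimension $\dim K^\perp-k$. Extend $J$ to a Lagrangian $L$. The space $J^\perp$ contains both $K$ and $L$, and has dimension $\dim K+k$. Thus
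$$S(\xi\bmod L)\le S(\xi\bmod J^\perp)+\dim J^\perp-N\le S(\xi\bmod K)+\dim K+k-N.$$
The claim and (A3) complete the proof. ∎

### 2. Rényi entropies in a fixed stabilizer basis

The next lemma passes from Shannon entropy to all lower orders. Its first two parts use Fourier estimates of the kind found in [29]. Part (1) at $\alpha=1/2$ and $\phi=\psi$ appears in [18].

**Lemma 11.** *Let $L$ be any Lagrangian subspace. Put $h=S(\xi\bmod L)$, and let $\beta$ be the largest $\pi$-probability of a coset of $L$. Then $S(\psi_L)$, $S(\phi_L)$ and $\log(1/\beta)$ are at most $h$. Moreover:*

*(1) For $0\le\alpha\le1$, $\ \delta_\alpha\le S_\alpha(\psi_L)+S_\alpha(\phi_L)$.*

*(2) For $1/2\le\alpha\le1$, $\ S_\alpha(\psi_L)\le\delta_\alpha+S_{2-\alpha}(\phi_L)$.*

*(3) For $0\le\alpha\le1/2$, $\ S_\alpha(\psi_L)\le2\delta_\alpha+3\log(1/\beta)$.*

*Proof.* We may take $L=\{(0,b)\}$. With $\omega=e^{2\pi i/d}$,
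$$|g(a,b)|=\Big|\sum_w\omega^{-b\cdot w}\,\overline{\phi(w)}\,\psi(w+a)\Big|.\tag{A4}$$
By Parseval's identity, the coset indexed by $a$ has probability $\sum_w|\phi(w)|^2|\psi(w+a)|^2$. So $\xi\bmod L$ is the difference of independent samples from $\psi_L$ and $\phi_L$. This gives $S(\psi_L),S(\phi_L)\le h$. It also gives a point $w_0$ with $|\phi(w_0)|^2\ge\beta$. Finally, $\log(1/\beta)$ is the min-entropy of $\xi\bmod L$, so it is at most $h$.

By continuity, it suffices to prove the three parts for $0<\alpha<1$. Put $p=2\alpha$ and
$$D_p=\sum_a\mathbb E_b|g(a,b)|^p=d^{(1-\alpha)\delta_\alpha}.$$

(1) We have
$$\mathbb E_b|g(a,b)|^p\le\big(\mathbb E_b|g(a,b)|^2\big)^{p/2}\le\sum_w|\phi(w)\psi(w+a)|^p.$$
Summing over $a$ gives $D_p\le\|\phi\|_p^p\|\psi\|_p^p$, which is the assertion.

(2) Apply Hölder's inequality with exponents $1/(p-1)$ and $1/(2-p)$, using $\|\phi\|_2=1$. Then apply the Hausdorff–Young inequality to (A4). This gives
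$$\sum_w|\phi(w)\psi(w+a)|^p\,|\phi(w)|^{2(2-p)}\le\|\phi\,\psi(\cdot+a)\|_{p^*}^p\le\mathbb E_b|g(a,b)|^p.$$
Summing over $a$ gives $\|\psi\|_p^p\sum_w|\phi(w)|^{4-p}\le D_p$. Now take logarithms and divide by $1-\alpha$.

(3) Take $k=2$ in (A1). Since $\|g_y\|_1\le\|g_y\|_\infty^{1-p}\|g_y\|_p^p$, we get $\|g_y\|_\infty^p\le d^{-N}\|g_y\|_p^p$. Hence
$$\sum_y\max_x|g(x)g(y-x)|^p\le d^ND_p^2.$$
Let $L_0$ be a coset of probability $\beta$, and let $x_a$ maximize $|g|$ on the coset indexed by $a$. Every $y$ is uniquely of the form $x_a+x$ with $x\in L_0$. Therefore
$$\sum_a|g(x_a)|^p\sum_{x\in L_0}|g(x)|^p\le d^ND_p^2.$$
The second sum is at least $d^N\beta$, because $|g|^p\ge|g|^2$. Fourier inversion in (A4) gives $|g(x_a)|\ge\sqrt\beta\,|\psi(w_0+a)|$. Thus $\beta^{1+\alpha}\|\psi\|_p^p\le D_p^2$. Take logarithms and use $(1+\alpha)/(1-\alpha)\le3$. ∎

In particular, if $h\le c\,\delta_1$, then
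$$S_\alpha(\psi_L)\le\begin{cases}c\,\delta_1,&\alpha=1,\\(c+1)\,\delta_\alpha,&1/2\le\alpha\le1,\\(3c+2)\,\delta_\alpha,&0\le\alpha\le1.\end{cases}\tag{A5}$$

*Proof of Theorem 2.* Take $\phi=\psi$. Part (1) follows from Lemma 11(1), Lemma 10 and (A5) with $c=12$.

For part (2), $D\le\mathcal R$ holds because $D$ extends to a norm on operators that equals one on stabilizer states. For the converse, expand $\psi$ in a stabilizer basis. The diagonal terms of $|\psi\rangle\langle\psi|$ have total weight one.

For $u\ne v$, an affine change of coordinates, which is Clifford, maps $u,v$ to $0,e_1$. It turns $\psi(u)\overline{\psi(v)}|u\rangle\langle v|+\text{h.c.}$ into a one-qudit Hermitian operator tensored with a stabilizer state. One-qudit stabilizer states span the Hermitian operators. So this term has an expansion of weight at most $2b_d|\psi(u)\psi(v)|$, for a constant $b_d\ge1$. For qubits, expanding in $X$ and $Y$ gives $b_2=\sqrt2$. By Bernoulli's inequality,
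$$\mathcal R(\psi)\le1+b_d(\|\psi\|_1^2-1)\le\|\psi\|_1^{2b_d}.\tag{A6}$$
For qubits, (A5) at $\alpha=1/2$ gives a basis with $\|\psi\|_1\le D(\psi)^{13}$, and $26\sqrt2<37$. ∎

## Appendix B: Unitary circuits

### 1. From a stabilizer basis to a Clifford unitary

Let $|\Omega\rangle$ be the standard maximally entangled state of two $n$-qudit registers, and put $|U\rangle\!\rangle=(U\otimes I)|\Omega\rangle$. Then
$$\langle\!\langle U'|\,(P_z\otimes\overline{P_x})^\dagger\,|U\rangle\!\rangle=\tau(P_z^\dagger UP_xU'^\dagger).\tag{B1}$$
We apply Appendix A with $N=2n$. The following rounding step was used for fidelities in [16, 17].

**Lemma 12.** *For every Lagrangian $L$ of the two registers, there are an integer $k$, a Lagrangian $L'$ and a Clifford unitary $C$ with the following properties.*

*(1) The basis of $L'$ is $\{|CP_x\rangle\!\rangle\}_x$, and $\dim(L\cap L')=2n-k$.*

*(2) For every unitary $U$, each outcome of $|U\rangle\!\rangle$ in the basis of $L$ has probability at most $d^{-k}$.*

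*Proof.* We use the normal form of bipartite stabilizer states [30, 31]. After a Clifford unitary on each register, $L$ labels the stabilizers of $n-k$ maximally entangled pairs and of $|0\rangle$ on the other $2k$ qudits. These local operations multiply $U$ on the left and right by Clifford unitaries, so it suffices to treat this form.

Let $L'$ label the stabilizers of $n$ maximally entangled pairs. Its basis is $\{|P_x\rangle\!\rangle\}$. The intersection $L\cap L'$ has two generators on each of the first $n-k$ pairs, and the generator $Z\otimes Z^{-1}$ on each other pair. This proves (1).

An outcome for $L$ determines $k$ computational digits of the first register. That register is maximally mixed, which proves (2). ∎

Let $\psi=|U\rangle\!\rangle$, and let $\phi$ be any unit vector. Take $L$ from Lemma 10, and put $h=S(\xi\bmod L)$. Lemmas 11 and 12 give $k\le S(\psi_L)\le h$. Consequently,
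$$S(\xi\bmod L')\le S(\xi\bmod L\cap L')\le h+k\le2(\gamma_d+1)\delta_1.\tag{B2}$$
The distribution $\psi_{L'}$ is $|\hat V|^2$, where $V=C^\dagger U$.

### 2. Bounds on the group norm

*Proof of Theorem 1.* Take $\phi=\psi=|U\rangle\!\rangle$. By (B1), $\delta_\alpha=\mathcal M_\alpha(U)$. Equations (B2) and (A5), with $c=24$, give the upper bounds in (2). Lemma 11(1) gives the lower bound for every Clifford $C$. Part (1) then follows from Eq. (1).

For $p\le1$, we have $\|AB\|_p\le\|A\|_p\|B\|_p$. Hence $\|M^U\|_{p,\infty}\le\|V\|_p^2$. Also, $f(z)=\log\|U^\dagger P_zU\|_p$ satisfies $f(z)\le f(y)+f(z-y)$. Averaging over $y$ and applying Jensen's inequality gives
$$\|M^U\|_{p,\infty}\le\|M^U\|_{p,q}^2\qquad(p\le1,\ q>0).\tag{B3}$$
These two inequalities and part (1) imply part (2). ∎

*Proof of Theorem 3.* Up to phases, $A_x$ equals both $P_{2x}A_0$ and $A_0P_{2x}^\dagger$. Therefore
$$|W_\psi(x)|=d^{-n}|\langle A_0\psi|P_{2x}^\dagger|\psi\rangle|,\qquad|W^U_{zx}|=|\tau(P_{2z}^\dagger UP_{2x}(A_0UA_0)^\dagger)|.$$
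Since $|A_0UA_0\rangle\!\rangle=(A_0\otimes A_0)|U\rangle\!\rangle$, both phase space quantities arise by taking $\phi$ to be the reflection of $\psi$. The reflection sends $P_x$ to a multiple of $P_{-x}$, so it permutes every stabilizer basis up to phases. Thus $S_\alpha(\phi_L)=S_\alpha(\psi_L)$ for all $L$.

Whether $\phi$ is $\psi$ or its reflection, Lemma 11(1), (B2) and (A5) now give
$$\tfrac12\delta_\alpha\le\min_CS_\alpha(C^\dagger U)\le(6\gamma_d+8)\,\delta_\alpha.$$
This proves part (1).

In the same way, Lemmas 10 and 11 show that the mana and $\log D(\psi)$ are both within constant factors of $\mathcal A_{1/2}(\psi)$. Both are at most $\log\mathcal R(\psi)$, by the triangle inequality. Finally, $\log\mathcal R(\psi)\le b_d\,\mathcal A_{1/2}(\psi)$ by (A6). ∎

## Appendix C: Metric entropy

We return to qubits. For the upper bound we may assume $s\ge2$. Every $U\in\mathcal U_{p,q}(\mu)$ has $\mathcal M_\alpha(U)\le\log s$ for $\alpha=\max\{p,1\}/2$. We use only this property and Clifford invariance, so we may take $1\le p=2\alpha<2$.

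Factor $U=CV$ as in Theorem 1, and put
$$\theta=\tfrac1p-\tfrac12,\qquad\nu=|\hat V|^2,\qquad B_z=V^\dagger P_zVP_z.$$
Then
$$\|V\|_p\le s^{25\theta},\qquad\sum_x\nu(x)^2\ge s^{-25},\qquad\mathbb E_z\|B_z\|_p^p\le s^{p\theta}.\tag{C1}$$
Since $P_zVP_z=\sum_y(-1)^{[z,y]}\hat V(y)P_y$, Parseval's identity in $z$ gives
$$\mathbb E_z|\hat B_z(x)|^2=(\nu*\nu)(x).\tag{C2}$$

### 1. A short dictionary for the Pauli terms

Let $\langle\Lambda\rangle_j$ be the set of sums of at most $j$ elements of $\Lambda$, and put $l=2\lceil\log s\rceil$. We show that about $\sqrt s$ labels generate most of $\nu$ by short sums. The selection of sets without short relations follows the idea of Chang's covering argument [32].

**Lemma 13.** *For $0<\eta<1$, there is a set $\Lambda$ with $|\Lambda|\le(2/\eta)^{O_p(1)}\,l\sqrt s$ and $\nu(\langle\Lambda\rangle_{2l})\ge1-\eta$.*

*Proof.* We first bound the growth of $\nu$ under convolution. After a linear relabeling, the Pauli distribution of $|V\rangle\!\rangle$ is $\pi(z,x)=4^{-n}|\hat B_z(x)|^2$. Its $x$-marginal is $\nu*\nu$.

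Let $\pi_0$ be the restriction of $\pi$ to $x=0$, and put $f=\pi^{*k}*\pi_0\le\pi^{*(k+1)}$. By (C1) and $\pi_0\le4^{-n}$,
$$\sum_zf(z,x)\ge s^{-25}\nu^{*2k}(x),\qquad f(z,x)\le4^{-n}\nu^{*2k}(x).$$
Hence $\sum_zf(z,x)^\alpha\ge s^{-25}4^{n(1-\alpha)}\nu^{*2k}(x)^\alpha$. Applying (A2) to $\pi^{*(k+1)}$ with $k=l/2$ gives
$$\sum_x\nu^{*l}(x)^\alpha\le s^{l(1-\alpha)/2+26}.\tag{C3}$$

Let $u$ be the least size of a set $\Lambda$ with $\nu(\langle\Lambda\rangle_{2l})\ge1-\eta$. We may assume $u\ge l$. Draw $x_1,x_2,\dots$ independently from $\nu$. Keep a sample if it is not a sum of at most $2l$ previously kept samples.

Until $u$ samples have been kept, each new sample is kept with conditional probability greater than $\eta$. By Markov's inequality, with probability at least $1/2$ we keep $u$ samples among the first $t=\lceil2u/\eta\rceil\le3u/\eta$.

Distinct $l$-subsets of kept samples have distinct sums. Otherwise, the last sample in their symmetric difference would not have been kept.

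Given the samples, let $\tilde\nu$ be the law of $\sum_{j\in J}x_j$ for a uniform $l$-subset $J$ of $\{1,\dots,t\}$. Then $\mathbb E\tilde\nu=\nu^{*l}$. By concavity,
$$\sum_x\nu^{*l}(x)^\alpha\ge\mathbb E\sum_x\tilde\nu(x)^\alpha\ge\frac12\binom ul\binom tl^{-\alpha}\ge\frac12\Big(\frac ul\Big)^{l(1-\alpha)}\Big(\frac\eta9\Big)^{\alpha l}.$$
Comparing with (C3) and taking $l$-th roots gives $(u/(l\sqrt s))^{1-\alpha}\le2^{14}(9/\eta)^\alpha$. ∎

### 2. Reconstruction from logarithmically many rows

A unitary is determined up to phase by its action on $2n$ Pauli generators, a fact exploited in [25]. After the Clifford factor is removed, far fewer suffice. Given $z_1,\dots,z_r$, call $([z_j,x])_{j\le r}$ the *syndrome* of $x$.

**Lemma 14.** *Let $V,V'$ be unitaries. Suppose that their Pauli expansions have truncations $V_0,V_0'$ with errors at most $\varepsilon_0$ in $\|\cdot\|_2$, and that the syndrome is injective on the support of each truncation. Define $B_z'$ from $V'$ as above. If $\|B_{z_j}-B'_{z_j}\|_2\le6\varepsilon_0/r$ for all $j$, then*
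$$\max_y|\tau(P_yVV'^\dagger)|\ge1-2\varepsilon_0-18\varepsilon_0^2.$$

*Proof.* We have $\|B_z-B'_z\|_2=\|V^\dagger P_zV-V'^\dagger P_zV'\|_2$. By telescoping products of unitaries, this is at most $6\varepsilon_0$ for every $z$ in the span of the $z_j$. So the real part of
$$\tau(B_z^\dagger B'_z)=\tau\big((P_zVP_z)^\dagger\,VV'^\dagger\,(P_zV'P_z)\big)$$
is at least $1-18\varepsilon_0^2$.

Replace $V,V'$ by their truncations in the two outer factors. This changes the trace by at most $2\varepsilon_0$. Averaging over $z$ in the span then leaves
$$\sum_{x,x'\text{ of equal syndrome}}\overline{\hat V_0(x)}\,\hat V_0'(x')\,\tau(P_xVV'^\dagger P_{x'}).$$
The contributing pairs form a matching. By the Cauchy–Schwarz inequality, the sum has modulus at most $\max_y|\tau(P_yVV'^\dagger)|$. ∎

### 3. Bounds on the metric entropy

*Proof of Theorem 4.* Put $\lambda=\varepsilon^{-1}\log4s$ and
$$\varepsilon_0=\varepsilon^2/8,\qquad T=\lceil s^{25}\varepsilon_0^{-1/\theta}\rceil,\qquad r=\lceil\log4T^2\rceil,\qquad\eta=\varepsilon_0^2/(8r^3).$$
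Keeping the $T$ largest entries of a vector $v$ leaves an $\ell_2$ error of at most $\|v\|_pT^{-\theta}$. By (C1), $V$ therefore has a $T$-term truncation $V_0$ with error at most $\varepsilon_0$.

Take $\Lambda$ from Lemma 13. Choose $z_1,\dots,z_r$ independently and uniformly, and consider three conditions:

(i) The syndrome is injective on the support of $V_0$.

(ii) $\|B_{z_j}\|_p^p\le4rs^{p\theta}$ for every $j$.

(iii) For every $j$, the part of $B_{z_j}$ outside $\langle\Lambda\rangle_{4l}$ has squared $\ell_2$ norm at most $8r\eta=(\varepsilon_0/r)^2$.

Condition (i) fails with probability at most $\binom T22^{-r}\le1/8$. Conditions (ii) and (iii) each fail with probability at most $1/4$, by Markov's inequality, (C1) and (C2). Fix a choice satisfying all three.

For each $B_{z_j}$, keep the $T'=\lceil s(4r)^{1/(p\theta)}(r/\varepsilon_0)^{1/\theta}\rceil$ largest coefficients inside $\langle\Lambda\rangle_{4l}$. Round their real and imaginary parts to the nearest multiples of $\varepsilon_0/(r\sqrt{T'})$. The result is within $3\varepsilon_0/r$ of $B_{z_j}$.

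Record $C$ up to phase, $\Lambda$, the $z_j$ and these $r$ approximations. Each retained label is specified by at most $4l$ elements of $\Lambda$. The record therefore takes
$$O(n^2)+2n(|\Lambda|+r)+O\big(rT'\,[\,l\log(|\Lambda|+2)+\log(rT'/\varepsilon_0)\,]\big)$$
bits. We have $|\Lambda|+r\le\sqrt s\,\lambda^{O_p(1)}$ and $T'\le s\lambda^{O_p(1)}$. Using $2na\le n^2+a^2$, the total is $O(n^2)+s\lambda^{O_p(1)}$.

If $CV$ and $CV'$ have the same record, Lemma 14 gives a $y$ with $|\tau(P_yVV'^\dagger)|\ge1-\varepsilon^2/2$. Equivalently, $CV$ is within distance $\varepsilon$ of $CP_yV'$. One representative for each record, together with its $4^n$ Pauli multiples, thus gives a net inside the class. This proves the upper bound.

For the lower bound we use two families of diagonal sign matrices. First, the $2^{n(n+1)/2}$ quadratic phases without constant term are Clifford unitaries. Their pairwise correlations have modulus at most $1/2$.

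Second, let $t=\lfloor\log s\rfloor\le n$. A diagonal unitary on $t$ qubits has at most $2^t$ nonzero entries in each row of its representation matrix, so it lies in $\mathcal U_{p,q}(\mu)$. Hoeffding's inequality and greedy selection give at least $\frac12\exp(2^t/8)$ such sign matrices with pairwise correlations of modulus at most $1/2$.

Each family has pairwise distances at least $1>2\varepsilon$. Hence $\log\mathcal N(\varepsilon)=\Omega(n^2+s)$. ∎

## Appendix D: Rademacher complexity

### 1. A reconstruction formula in operator norm

For $p\le1$ and $q\ge p$, Eq. (1) gives $\mathcal U_{p,q}(\mu)\subseteq\mathcal U_{1,1}(\sqrt s)$. We work with the larger class. The next lemma turns a coarse Frobenius approximation into a formula that is accurate on every input.

**Lemma 15.** *Let $U,U_0\in\mathcal U_{1,1}(\sqrt s)$, and suppose that $t_U=\tau(U_0U^\dagger)$ has modulus at least $1/2$. Put $r=\lceil\log8ms^2\rceil$. There are $z_1,\dots,z_r$ with $\|U^\dagger P_{z_j}U\|_1\le2r\sqrt s$ for all $j$ and*
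$$\big\|t_UU-\mathbb E_b\,Q_b^\dagger U_0\,(U^\dagger Q_bU)\big\|_{\rm op}\le1/m,\tag{D1}$$
*where $Q_b=P_{z_r}^{b_r}\cdots P_{z_1}^{b_1}$ and $b\in\{0,1\}^r$ is uniform.*

*Proof.* Let $F=U_0U^\dagger$. The $(1,1)$ norm is invariant under transposition, so (B3) gives $\|M^{U_0}\|_{1,\infty}\le s$ and $\|M^{U^\dagger}\|_{1,\infty}\le s$. Hence $\|F^\dagger P_zF\|_1\le s^2$ for every $z$. The Pauli twirl gives $t_UF^\dagger=\mathbb E_zF^\dagger P_zFP_z$, and so $\|F\|_1\le2s^2$.

Choose the $z_j$ independently and uniformly. A nonidentity Pauli term of $F$ survives in $\mathbb E_bQ_b^\dagger FQ_b$ with probability $2^{-r}$. By Markov's inequality, with probability at least $3/4$,
$$\|\mathbb E_bQ_b^\dagger FQ_b-t_UI\|_1\le1/m.$$
Multiplying the operator on the right by $U$ gives (D1). Markov's inequality also gives the bounds on $\|U^\dagger P_{z_j}U\|_1$, simultaneously with probability at least $1/2$. Some choice therefore satisfies both requirements. ∎

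### 2. Bounds on the Rademacher complexity

*Proof of Theorem 5.* Fix the inputs $\psi_i$ and the observable $H$. Take a $1/4$-net of $\mathcal U_{1,1}(\sqrt s)$ from Theorem 4. Assign to each $U$ a nearby center $U_0$ and labels $z_j$ from Lemma 15. This partitions the class into at most $2^{E_0}$ cells, where
$$E_0=O(n^2)+s(\log4s)^{O(1)}+2nr.$$

We cover one cell by the layerwise method of [2]. Consider arrays of vectors $(v_{b,i})$ with squared norm $\mathbb E_{b,i}\|v_{b,i}\|^2$. Define
$$(\Psi_0)_{b,i}=\psi_i,\qquad(\Psi_j)_{b,i}=(U^\dagger P_{z_j}U)^{b_j}(\Psi_{j-1})_{b,i}.$$
Put $a=2r\sqrt s$, and fix $1/m\le\varepsilon\le1$.

For a fixed array $\Xi$ of norm at most one, the array $(U^\dagger P_{z_j}U)\Xi$ lies in the convex hull of the $2^{2n+1}$ arrays $\pm aP_x\Xi$. An average of $k$ independent samples from this convex combination has mean square error at most $a^2/k$; this is Maurey's argument. Taking $k=\lceil a^2r^2/\varepsilon^2\rceil$, we obtain at most $2^{(2n+1)k}$ centers that approximate every possible update of $\Xi$ to accuracy $\varepsilon/r$.

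The exact updates are isometries, and projecting centers onto the unit ball does not increase the errors. By induction on $j$, the arrays $\Psi_r$ have an $\varepsilon$-net of logarithmic size $r(2n+1)k=O(nsr^5/\varepsilon^2)$.

Suppose that $U,U'$ in the cell share a center of this net. By (D1), the arrays $(t_UU\psi_i)_i$ and $(t_{U'}U'\psi_i)_i$ are within $2\varepsilon+2/m\le4\varepsilon$ of each other. Their norms are at least $1/2$, so their normalizations are within $8\varepsilon$. The predictions of $U$ and $U'$ therefore differ by at most $16\varepsilon$ in root mean square.

Dudley's entropy integral (see [2, Lemma A.5]), applied to the predictions and their negatives, now gives
$$R_m=O\Big(\frac1m+\frac1{\sqrt m}\int_{1/m}^1\sqrt{E_0+nsr^5/\varepsilon^2}\;d\varepsilon\Big).$$
This proves the upper bound in part (1).

For the lower bound, suppose that the class realizes every sign pattern on $k$ inputs, for one observable. Repeating these inputs as evenly as possible and applying Khintchine's inequality gives $R_m\ge\frac12\min\{1,\sqrt{k/m}\}$. The case $k=1$ is always available.

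Take three registers of $\lfloor n/3\rfloor$ qubits and the observable $H|u,v,w\rangle=(-1)^{v\cdot w}|u,v,w\rangle$. For any binary matrix $B$, the Clifford map $|u,v,w\rangle\mapsto|u,v+Bu,w\rangle$ predicts $(-1)^{B_{ji}}$ on $|e_i,0,e_j\rangle$. This gives $k=\lfloor n/3\rfloor^2$.

If $t=\lfloor\log s\rfloor\ge1$, use the inputs $|w\rangle|+\rangle|0\cdots0\rangle$ with $w\in\{0,1\}^{t-1}$, and measure $X$ on qubit $t$. The diagonal sign matrices on $t$ qubits realize all patterns, which gives $k\ge s/4$. This completes part (1).

For part (2), choose $m$ distinct inputs $|w\rangle|+\rangle$ with $w\in\{0,1\}^{n-1}$, and measure $X$ on the last qubit. Every sign pattern is realized by some
$$U=I-2\sum_{w\in E}|w,1\rangle\langle w,1|,\qquad|E|\le m.$$
The matrix $U^\dagger P_zU-P_z$ has at most $2m$ nonzero entries, each of modulus $2$. Each matrix unit has Pauli $\ell_p$ norm $2^{-n/p^*}$. Hence $\|M^U\|_{p,\infty}\le1+4m\,2^{-n/p^*}\le\mu$. ∎

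## Appendix E: Learning from forward queries

We use the following self-correction theorem [24, Sections 1.2.2 and 8]. Given copies of an $N$-qubit pure state whose squared overlap with some stabilizer state is at least $f_0$, a bounded-error algorithm running in time $\mathrm{poly}(N,1/f_0)$ outputs a stabilizer state with squared overlap at least $f_0^{O(1)}$.

*Proof of Theorem 6.* We may assume $s\ge2$ and $\varepsilon\le1$. One query prepares $|U\rangle\!\rangle$. By Theorem 1 at $\alpha=1$, this state has squared overlap at least $s^{-25}$ with a stabilizer state. Self-correction returns a stabilizer state with squared overlap $f\ge s^{-O(1)}$.

Let $L$ be its Lagrangian. Compute $k$, $L'$ and $C$ from Lemma 12 by linear algebra, and note that $f\le2^{-k}$. The returned state lies in a joint eigenspace for $L\cap L'$, which is spanned by $2^k$ basis vectors of $L'$. So $V=C^\dagger U$ has a Pauli coefficient of squared modulus at least $2^{-k}f\ge f^2$.

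Apply Lemma 11 to $L'$, with $\phi=\psi=|U\rangle\!\rangle$ and $\alpha=p/2$. We have $\beta\ge f^4$ and $S_{2-\alpha}(V)\le\frac{2-\alpha}{1-\alpha}\log f^{-2}$. Parts (2) and (3) of that lemma give $\|V\|_p\le\kappa$ for a known $\kappa=s^{O_p(1)}$.

For a threshold $t$, measure $O(t^{-2}\log(2/t))$ copies in the basis $\{|CP_x\rangle\!\rangle\}$. With high probability, the set $E$ of outcomes contains every $x$ with $|\hat V(x)|\ge t$. The truncation $V_E$ then satisfies
$$\|V-V_E\|_2^2\le\kappa^pt^{2-p},\qquad\text{and, if }p<1,\qquad\|V-V_E\|_1\le\kappa^pt^{1-p}.$$
An inverse polynomial choice of $t$ makes the relevant norm of $V-V_E$ at most $\varepsilon/8$. Then $V_E/\|V_E\|_2$ is within $\varepsilon/2$ of $V$ in $\|\cdot\|_2$, and also in operator norm when $p<1$.

Finally, project further copies onto the span of the basis vectors indexed by $E$. Each projection succeeds with probability $\|V_E\|_2^2\ge1/2$. Pure state tomography in dimension $|E|$ estimates the coefficients of $V_E/\|V_E\|_2$, up to a common phase, with $\ell_2$ error $\varepsilon/(2\sqrt{|E|})$ in polynomial time. The $\ell_1$ error is then at most $\varepsilon/2$, and it bounds the error in both norms. The resulting operator is the required $\tilde V$. ∎
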